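\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Approval Voting in Twisted Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A society is $(k,m)$-agreeable, where $2\le k\le m$, if among any $m$ voters some $k$ approve a common platform. Mazur, Sondjaja, Wright, and Yarnall showed that on a product of two circles this forces a fixed fraction of all voters to agree. We ask what happens when the torus is twisted, so that approval sets are boxes in $\R^d$ taken modulo an arbitrary lattice. With two issues a fixed fraction still agree, and the fraction does not depend on the lattice. For $k=2$ it is within an absolute constant factor of the best bound for rectangles in the plane. With $d\ge3$ issues the guarantee disappears: almost every lattice carries arbitrarily large societies in which every two voters agree and no three do. Nor does a larger $k$ restore it. On the lattice of integers of a totally real field of degree $d\ge3$, and for fixed $k$ and $m$, the least agreement number of a $(k,m)$-agreeable society of $n$ voters has exact order $n^{1/(d-1)}$.
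\end{abstract}

\maketitle

\section{Introduction.}

Berg et al.\ showed that when the platforms of an approval election form a line, agreement within small groups forces a fixed fraction of the electorate to agree \cite{Berg}. Hardin proved a theorem of this kind for a circle \cite{Hardin}, and Mazur, Sondjaja, Wright, and Yarnall did so for products such as the cylinder and the torus \cite{MSWY}. Su and Zerbib survey the connections with discrete geometry \cite{SZ}.

The toroidal bounds of \cite{MSWY} come from settling one issue at a time. This is possible because a full turn around one issue leaves the other unchanged, and not every torus has that property. Suppose the staff of a hospital must choose an hour $x$ and a day $y$ for a weekly drill. A night nurse can attend on Monday, Tuesday, or Wednesday night between 10 p.m.\ and 2 a.m. This is a rectangle of options, but passing midnight changes the day, as in Figure~\ref{fig:week}. If we treat both coordinates as continuous, the spectrum is the plane modulo the vectors $(24,-1)$ and $(0,7)$.

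\begin{figure}[h]
\centering
\begin{tikzpicture}[x=0.25cm,y=0.4cm]
\fill[blue,opacity=0.5] (22,0.5) rectangle (24,3.5);
\fill[blue,opacity=0.5] (0,1.5) rectangle (2,4.5);
\draw (0,0) rectangle (24,7);
\node[below] at (12,0) {hour};
\node[rotate=90,anchor=south] at (0,3.5) {day};
\end{tikzpicture}
\caption{An approval set that leaves on the right and returns one day higher on the left.}
\label{fig:week}
\end{figure}

We call a society \emph{twisted} if its approval sets are axis-parallel boxes in $\R^d$ taken modulo some lattice. After a linear change of coordinates, this is the usual torus $\R^d/\Z^d$ with approval sets whose edges point in $d$ fixed directions, which need not be those of the axes. A line in one of these directions may be dense in the torus, and then there is no circle of options on which to settle a single issue. Our question, on which we know of no earlier work, is this: ``Does agreement in small groups force a fixed fraction of the voters to agree, however the torus is twisted?''

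The answer is yes for two issues and no for three or more. For $d\ge3$, what can be guaranteed depends on the arithmetic of the lattice. If every two of $n$ voters agree, then the number who must agree on one platform has order $n$ on a product of circles, has order $n^{1/(d-1)}$ on the lattice of integers of a totally real field, and is just $2$ on almost every lattice.

Section~\ref{sec:prelim} collects definitions and known results, and Section~\ref{sec:general} gives two tools that work in every dimension. In Section~\ref{sec:two} we prove the bound for two issues and show that twisting does lower the best constant. Section~\ref{sec:three} treats three or more issues.

\section{Preliminaries.}\label{sec:prelim}

Our vocabulary follows \cite{Berg} and \cite{MSWY}. A \emph{society} $S$ consists of a \emph{spectrum} of \emph{platforms} and a finite set of $|S|$ voters, each with an \emph{approval set} $A_v$. We call a nonempty set of voters a \emph{bloc} if their approval sets have a common point. The \emph{agreement number} $a(S)$ is the size of a largest bloc, and the \emph{agreement proportion} is $a(S)/|S|$. For $2\le k\le m\le|S|$, the society is \emph{$(k,m)$-agreeable} if every $m$ voters include a bloc of size $k$.

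\begin{theorem}[\cite{MSWY}]\label{thm:mswy}
Let $S$ be a $(k,m)$-agreeable society on a product of two circles whose approval sets are products of arcs. If $|S|\ge m^2/(k-1)$, then $a(S)/|S|>(k-1)^2/m^2$.
\end{theorem}

Repeating its proof gives the bound $((k-1)/m)^d$ for large societies on a product of $d$ circles.

A \emph{box} in $\R^d$ is a product of compact intervals. We take their lengths to be positive, since enlarging boxes slightly changes no blocs. The \emph{shape} of a box is its vector of side lengths.

\begin{theorem}[K\'arolyi \cite{Karolyi}]\label{thm:karolyi}
If a finite family of boxes in $\R^d$ has no $m$ pairwise disjoint members, then some set of at most $(m-1)(1+\log_2(m-1))^{d-1}$ points meets every member.
\end{theorem}

The case $d=1$ is Gallai's theorem on intervals. Let $\beta(m)$ be the infimum of the agreement proportions of $(2,m)$-agreeable societies of boxes in $\R^2$. Then $\beta(2)=1$, and for an absolute constant $c>0$,
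\begin{equation}\label{eq:beta}
\frac{c}{m\log\log(e^e+m)}\le\beta(m)\le\frac1{m-1}.
\end{equation}
The upper bound comes from $m-1$ equal groups with disjoint approval sets. For the lower bound see Correa et al.\ \cite{Correa}, in the form stated by Rao, Eom, and Kim \cite[Theorem 2.1]{REK}. Since voters may be duplicated, the bound $\beta(m)$ also applies when voters have positive rational weights.

Now let $\Lambda$ be a lattice of full rank in $\R^d$, where $d\ge2$. In a \emph{society on $\Lambda$}, the spectrum is $\R^d/\Lambda$ and each $A_v$ is the image of a box $B_v$. For a nonempty set $G$ of voters, $s(G)$ denotes the coordinatewise minimum of the shapes of their boxes. We say that a shape \emph{covers} if every box of that shape contains a point of $\Lambda$. Lengthening a side preserves this property. ``Almost every lattice'' refers to Lebesgue measure on bases.

If $K$ is a totally real number field with embeddings $\sigma_1,\dots,\sigma_d$, its algebraic integers $\alpha$ give a lattice $\Lambda_K$ of vectors $(\sigma_1\alpha,\dots,\sigma_d\alpha)$. We use two standard facts. First, every nonzero $\lambda\in\Lambda_K$ has $|\lambda_1\cdots\lambda_d|\ge1$, because this product is a norm. Second, \emph{every shape of sufficiently large volume covers}. Indeed, a diagonal map of determinant $1$ turns the box into a cube. The image lattice has the same covolume and no nonzero vector shorter than $1$, so Minkowski's second theorem bounds its covering radius.

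\section{Agreement Numbers in Twisted Societies.}\label{sec:general}

Our substitute for settling one issue at a time is to merge blocs of very different shapes. Only a constant factor is lost, no matter how many blocs are merged. The proof uses nested segments, a device familiar from the study of lacunary sequences and of hyperbolic automorphisms of the torus.

\begin{lemma}\label{lem:merge}
Fix a coordinate $j$ and a positive integer $R$. Let $G_1,\dots,G_r$ be disjoint blocs of a society on $\Lambda$ such that, for each $i<r$,
\begin{enumerate}
\item[(a)] $s_j(G_{i+1})\le s_j(G_i)/2$, and
\item[(b)] the shape $R\sigma$ covers, where $\sigma$ is $s(G_{i+1})$ with its $j$th entry replaced by $s_j(G_i)$.
\end{enumerate}
Then $G_1\cup\dots\cup G_r$ contains a bloc of size at least $(8R)^{-d}\sum_i|G_i|$.
\end{lemma}

\begin{proof}
Translate the boxes of $G_i$ by lattice vectors so that they share a point. Each then contains one of the $2^d$ boxes of shape $s(G_i)/2$ with a vertex at that point. Thus there is a box $C_i$ of this shape whose entire image is approved by at least $2^{-d}|G_i|$ members of $G_i$.

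Put $\Lambda'=\frac1{4R}\Lambda$. We construct segments $L_1\supseteq\dots\supseteq L_r$, parallel to the $j$th axis, such that $L_i$ has length $s_j(G_i)/2$ and lies in $C_i+\Lambda'$. Let $L_1$ be an edge of $C_1$. Given $L_i$, let $L'$ be its lower half, and let $E$ be the facet of $C_{i+1}$ on which $x_j$ is least. The difference set $L'-E$ is a box of shape at least $\sigma/4$, so by (b) it contains a point of $\Lambda'$. Hence some point of $L'$ lies in $E+\Lambda'$. Let $L_{i+1}$ run upward from that point. It lies in $C_{i+1}+\Lambda'$, and by (a) it lies in $L_i$.

Take $x\in L_r$. The set $x+\Lambda'$ meets every $C_i$ and represents only $(4R)^d$ platforms. One of these is approved by at least $(4R)^{-d}2^{-d}\sum_i|G_i|$ of the voters.
\end{proof}

The second tool carries an example from one lattice to almost all of them.

\begin{lemma}\label{lem:generic}
Given a society on some lattice in $\R^d$, almost every lattice in $\R^d$ carries a society with the same voters and the same blocs.
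\end{lemma}

\begin{proof}
Let $U$ be the set of lattices that carry such a society, and let $\Lambda\in U$. Write $B^\varepsilon$ for a box $B$ enlarged by $\varepsilon$ on all sides. By compactness, the boxes $B_v^{2\varepsilon}$ give the same blocs as the $B_v$ when $\varepsilon$ is small. If a matrix $g$ is close enough to the identity, then $B_v\subseteq g^{-1}B_v^\varepsilon\subseteq B_v^{2\varepsilon}$, so the boxes $B_v^\varepsilon$ give these blocs on $g\Lambda$. Thus $U$ is open. It is also nonempty and invariant under positive diagonal matrices. By Moore's theorem \cite{Moore}, those of determinant $1$ act ergodically on $\mathrm{SL}_d(\R)/\mathrm{SL}_d(\Z)$. Hence $U$ has full measure.
\end{proof}

\section{Societies with Two Issues.}\label{sec:two}

In this section $d=2$, and the rectangle $B_v$ has width $w_v$ and height $h_v$.

\subsection{Twisted cylinders.}
We begin with the plane modulo a single vector.

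\begin{lemma}\label{lem:cylinder}
Let $\lambda\ne0$. Suppose that finitely many voters with positive rational weights approve images of rectangles in $\R^2/\Z\lambda$, and that no $m$ of these images are pairwise disjoint. Then some bloc has at least $\beta(m)/12$ of the total weight.
\end{lemma}

\begin{proof}
After reflections, $\lambda_1,\lambda_2\ge0$. Let $b$ be the greatest weight of a bloc. A rectangle with $w_v<\lambda_1/2$ misses either all lines $x_1\in\lambda_1\Z$ or all lines $x_1\in\lambda_1(\Z+\frac12)$. Cutting the cylinder along either system of lines leaves a strip of the plane. These voters therefore fall into two classes, each of weight at most $b/\beta(m)$. The same holds for the voters with $h_v<\lambda_2/2$.

Consider the remaining voters. Put $\delta=\lambda_1\lambda_2/4$ and $\zeta(x)=\lambda_2x_1-\lambda_1x_2$. The function $\zeta$ is defined on the cylinder, where its level sets are circles. The interval $\zeta(B_v)$ has length $\lambda_2w_v+\lambda_1h_v\ge4\delta$. The points $x$ with $[x,x+\lambda/4]\subseteq B_v$ form a rectangle, whose image under $\zeta$ is this interval shortened by $\delta$ at each end. So if $t\in\zeta(B_v)$, then $A_v$ contains a closed quarter of one of the circles $\zeta=t\pm\delta$.

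By Gallai's theorem, $m-1$ values of $t$ meet all these intervals. Four equally spaced points on each of the corresponding circles then meet all the remaining approval sets. The total weight is thus at most $4b/\beta(m)+8(m-1)b\le12b/\beta(m)$.
\end{proof}

Call a pair $(w,h)$ \emph{ample} if the shape $(5w,5h)$ covers.

\begin{lemma}\label{lem:local}
Let $F$ be a nonempty set of voters in a society on $\Lambda$, no $m$ of whose approval sets are pairwise disjoint. Suppose that $(\max_Fw_v,\max_Fh_v)$ is not ample. Then, for any positive rational weights on $F$, some bloc in $F$ has at least $\beta(m)/24$ of the total weight.
\end{lemma}

\begin{proof}
Hurkens proved that if a planar convex body contains no point of $\Lambda$, then some linear function $\xi$ with $\xi(\Lambda)=\Z$ varies by at most $1+2/\sqrt3<5/2$ on the body \cite{Hurkens}. So there is such a $\xi$ for which every interval $\xi(B_v)$, $v\in F$, has length less than $1/2$. Each of these intervals misses $\theta+\Z$ for some $\theta\in\{0,\frac12\}$, and one value of $\theta$ serves for at least half of the weight. Translate those rectangles by lattice vectors into the strip $\theta<\xi<\theta+1$. In this strip, congruence modulo $\Lambda$ is the same as congruence modulo $\Lambda\cap\ker\xi=\Z\lambda$, so Lemma~\ref{lem:cylinder} applies.
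\end{proof}

\subsection{A bound for every lattice.}
We now assign to each voter an interval on an auxiliary line. Lemma~\ref{lem:merge} will handle disjoint intervals, and Lemma~\ref{lem:local} will handle intervals with a common point. For nested intervals we count corners of rectangles, an idea that goes back to Asplund and Gr\"unbaum \cite{AG}.

\begin{theorem}\label{thm:two}
Let $S$ be a $(k,m)$-agreeable society on any lattice in $\R^2$, and let $q=\lceil m/(k-1)\rceil$. Then
\[ \frac{a(S)}{|S|}\ge10^{-9}\beta(q). \]
\end{theorem}

\begin{proof}
Write $a=a(S)$. It is enough to prove that
\begin{equation}\label{eq:goal}
|S|\le2\cdot10^8\,a/\beta(q)\quad\text{whenever no $q$ approval sets are pairwise disjoint.}
\end{equation}
To see this, remove groups of $q$ voters with pairwise disjoint approval sets for as long as possible. Any $k-1$ such groups would contain at least $m$ voters and no bloc of size $k$. So fewer than $(k-1)q<2m$ voters are removed. If $|S|\ge4m$, apply \eqref{eq:goal} to those who remain. If $|S|<4m$, then $a/|S|\ge k/(4m)\ge1/(4q)\ge\beta(q)/8$.

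We turn to \eqref{eq:goal}. If $(2w_v,h_v)$ is ample, then $B_v$ contains a point of $\frac1{10}\Lambda$. There are at most $100a$ such voters, and we discard them. Let $n$ be the number left; we may assume $n>0$.

\emph{The intervals.} List symbols $b_u$, one for each voter, in order of nondecreasing height. For each $v$, the $b_u$ for which $(w_v,h_u)$ is ample form a final segment of the list, which does not contain $b_v$. Insert a symbol $e_v$ just before this segment, or at the end if it is empty. Order the symbols inserted in the same gap by nonincreasing width. Identifying the symbols with their positions $1,\dots,2n$, we have $b_v<e_v$ and
\begin{equation}\label{eq:order}
b_v\le b_u\Rightarrow h_v\le h_u,\qquad e_u\le e_v\Rightarrow w_v\le w_u,\qquad e_v<b_u\Leftrightarrow(w_v,h_u)\text{ is ample}.
\end{equation}
Let $I_v$ be the real interval $(b_v-1,e_v]$, and let $\ell_v$ be its length.

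\emph{Crowded intervals.} Put $\varepsilon=6400a/n$. Call an interval $I=(x,y]\subseteq(0,2n]$ with integer endpoints \emph{crowded} if there is a bloc of more than $\varepsilon(y-x)$ voters whose intervals all lie in $I$. Take pairwise disjoint crowded intervals, with such blocs $G_1,G_2,\dots$ from left to right. If $v$ is the narrowest member of $G_i$, then $(w_v,h_u)$ is ample for every $u\in G_{i+1}$. Since $(2w_u,h_u)$ is not ample, we also have $w_v>2w_u$. Thus Lemma~\ref{lem:merge} applies with $j=1$ and $R=5$, and $\sum|G_i|\le1600a$. The chosen intervals therefore have total length at most $n/4$.

As in the proof of the Hardy--Littlewood maximal inequality, a minimal subfamily covering the union of all crowded intervals splits into two families of disjoint intervals. This union thus has length at most $n/2$ and contains at most $n/2$ integers. Call $v$ \emph{calm} if $b_v$ lies in no crowded interval. At least $n/2$ voters are calm.

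\emph{Nested intervals.} For calm $v$, let $N_v$ be the set of voters $u$ with $I_u\subseteq I_v$ and $A_u\cap A_v\ne\emptyset$. By \eqref{eq:order}, such a $B_u$ is at least as wide and as tall as $B_v$, so $A_u$ contains the image of a corner of $B_v$. Hence $N_v$ is a union of at most four blocs. Since $I_v$ is not crowded, $|N_v|\le4\varepsilon\ell_v$. The function
\[ f_v(t)=\sum_{u\in N_v,\ t\in I_u}\frac1{\ell_u} \]
has integral $|N_v|$, so it exceeds $24\varepsilon$ on a set of measure at most $\ell_v/6$. Let $E_v$ be the set of $t$ in the open middle third of $I_v$ with $f_v(t)\le24\varepsilon$. Its measure is at least $\ell_v/6$.

\emph{A common point.} Give each calm voter the weight $1/\ell_v$. As $t$ ranges over $(0,2n]$, the set $F$ of calm voters with $t\in E_v$ has average weight at least $\frac1{2n}\cdot\frac n2\cdot\frac16=\frac1{24}$. Fix a $t$ for which its weight is at least $1/24$. The intervals of $F$ all contain $t$, so $(w_v,h_u)$ is not ample for any $u,v\in F$. Lemma~\ref{lem:local} gives a bloc $G\subseteq F$ of weight at least $\beta(q)/576$.

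Choose $v\in G$ with $\ell_v$ greatest. A member $u$ of $G$ with $\ell_u\le\ell_v/3$ has $I_u\subseteq I_v$ and so belongs to $N_v$. These members have total weight at most $f_v(t)\le24\varepsilon$. The union of all the intervals of $G$ lies within $2\ell_v/3$ of $t$, and it is not crowded because it contains $b_v$. Hence $|G|\le4\varepsilon\ell_v/3$. The other members each have weight less than $3/\ell_v$, so together they have weight at most $4\varepsilon$. We conclude that $\beta(q)/576\le28\varepsilon$. This gives $n\le1.1\cdot10^8\,a/\beta(q)$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Analyzing the bound.}
Any planar society can be shrunk until it embeds in a given torus. So for $k=2$, Theorem~\ref{thm:two} is best possible on every lattice apart from the constant, which we have not tried to optimize. For general $k$, a society of $q-1$ equal groups with disjoint approval sets is $(k,m)$-agreeable. By \eqref{eq:beta}, the theorem is then within a factor of order $\log\log(e^e+q)$ of the truth.

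On a product of two circles, Theorem~\ref{thm:mswy} guarantees that more than a quarter of a $(2,2)$-agreeable society agree. The next example shows that this constant does not survive twisting. Its building block is a twisted form of the five-voter toroidal society in \cite{MSWY}. Let $\varphi=(1+\sqrt5)/2$, and let $\alpha'$ denote the conjugate of $\alpha\in\mathbb Q(\sqrt5)$.

\begin{example}\label{ex:fifth}
Identify $\alpha\in\Z[\varphi]$ with $(\alpha,\alpha')\in\R^2$, and let $\Lambda=\sqrt5\,\Z[\varphi]$. The translates of $[0,\varphi]\times[0,1]$ by $\Z[\varphi]$ give five approval sets, one for each residue modulo $\sqrt5$. Two distinct translates meet when their difference $\alpha$ satisfies $|\alpha|\le\varphi$ and $|\alpha'|\le1$. Such an $\alpha$ has norm $\pm1$, so it is $\pm\varphi^i$, and the inequalities leave exactly $\pm1$ and $\pm\varphi$. In each case only the boundaries meet. Since $\varphi\equiv3\pmod{\sqrt5}$, these four numbers represent all the nonzero residues, so every two of the five voters agree. No sum of three of these numbers is zero, so no three of the voters agree.

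Multiplication by $\varphi^2$ preserves $\Lambda$ and acts as $\mathrm{diag}(\varphi^2,\varphi^{-2})$. Make $L$ copies of the society by applying the powers $M,2M,\dots,LM$ of this map. If $B$ and $\tilde B$ belong to different copies, then $B-\tilde B$ has area at least $\varphi^{2M}$. For large $M$ it contains a lattice point however the copies are translated. The $5L$ voters then form a $(2,2)$-agreeable society $S$.

Avoiding countably many shifts in each coordinate, translate the copies so that vertical edges of different copies never meet on the torus, and likewise for horizontal edges. A platform then lies on edges of at most two copies, and in each other copy it has at most one supporter. Hence $a(S)\le L+2$. For $L=9$ we get $45$ voters with $a(S)\le11<45/4$, and as $L$ grows the bound on the proportion tends to $1/5$. By Lemma~\ref{lem:generic}, such societies exist on almost every lattice in $\R^2$.
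\end{example}

\section{Societies with Three or More Issues.}\label{sec:three}

\subsection{Agreement in pairs only.}
With a third issue, $(2,2)$-agreeability may give nothing beyond what it states.

\begin{theorem}\label{thm:collapse}
Let $d\ge3$. On almost every lattice in $\R^d$, for every $n\ge2$, there is a $(2,2)$-agreeable society $S$ with $|S|=n$ and $a(S)=2$.
\end{theorem}

The construction slices a $3$-torus into $2$-tori that are oblique to the boxes. Each voter meets all earlier voters, but lives only in slices where their approval sets have become too thin to meet one another.

\begin{proof}
By Lemma~\ref{lem:generic}, one lattice suffices. We may take $d=3$, since we can multiply the lattice by $\Z^{d-3}$ and each box by $[0,\frac12]^{d-3}$. Let
\[ \Lambda=\{(\alpha,\alpha+i,\alpha'):\alpha\in\Z[\varphi],\ i\in\Z\}. \]
Put $N=2n$. Since $\varphi$ is a unit, some power $\eta>N^2$ of $\varphi^2$ is congruent to $1$ modulo $N\Z[\varphi]$. Note that $\eta'=1/\eta$. For $v=1,\dots,n$, set $p_v=v/N$, $w_v=\eta^{-v}/2$, $h_v=\eta^v/2$, and
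\[ B_v=[p_v-w_v,\,p_v]\times[p_v,\,p_v+w_v]\times[p_v-h_v,\,p_v+h_v]. \]

Let $u<v$, and put $\gamma=(p_u-p_v)\eta^{-v}$. Then $-w_v<\gamma<0$ and $|\gamma'|<h_v$. The number $\alpha=\gamma-(p_u-p_v)$ lies in $\Z[\varphi]$ because $\eta^{-v}\equiv1\pmod N$. The point $(p_v+\gamma,\,p_v,\,p_v+\gamma')$ lies in both $B_v$ and $B_u+(\alpha,\alpha,\alpha')$, so $u$ and $v$ agree.

Now suppose that voters $t<u<v$ approve a common platform, represented by $x\in B_t$ and by $y\in B_u$. The second coordinate minus the first is well defined modulo $1$ on the torus, and on each $B_i$ it lies in $[0,2w_i]\subset[0,1)$. Hence $x_2-x_1=y_2-y_1\le2w_v$, and $x-y=(\alpha,\alpha,\alpha')$ for some $\alpha\in\Z[\varphi]$. Since $x_1\le p_t\le x_2$ and $y_1\le p_u\le y_2$, the number $\gamma=\alpha-(p_t-p_u)$ satisfies $|\gamma|\le2w_v$. The third coordinates give $|\gamma'|\le2h_u$. Thus
\[ |\gamma\gamma'|\le\eta^{u-v}<N^{-2}. \]
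However, $\gamma\ne0$ because the rational number $p_t-p_u$ is not an integer. So $N\gamma$ is a nonzero algebraic integer and $|\gamma\gamma'|\ge N^{-2}$, a contradiction.
\end{proof}

The example does not depend on boxes that overlap themselves. Two congruent points of $B_v$ differ by some $(\alpha,\alpha,\alpha')$ with $|\alpha\alpha'|\le2w_vh_v<1$, so they are equal.

\subsection{Agreement in larger groups.}
One might hope to recover a fixed fraction by requiring every $k$ voters to agree for some large $k$. This also fails.

\begin{theorem}\label{thm:upper}
Let $K$ be a totally real field of degree $d\ge3$, and let $k\ge2$. For all sufficiently large $n$ there is a $(k,k)$-agreeable society $S$ on $\Lambda_K$ with $|S|=n$ and
\[ a(S)\le C_d\,k\,n^{1/(d-1)}, \]
where $C_d$ depends only on $d$. The same holds on almost every lattice in $\R^d$.
\end{theorem}

We need one result from number theory. For nonzero algebraic integers $\alpha_1,\dots,\alpha_r\in K$, where $r\ge2$, put
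\[ P=\prod_i\prod_j|\sigma_j\alpha_i|,\qquad Q=\prod_j\max_i|\sigma_j\alpha_i|. \]
The height $H$ of the projective point $(\alpha_1:\dots:\alpha_r)$ is $Q$ divided by the norm of the ideal $(\alpha_1,\dots,\alpha_r)$. That norm is at most $P$. Consider the tuples whose sum is zero and which have no vanishing nonempty proper subsum. A special case of a theorem of Evertse \cite[Theorem 1]{Evertse} says that those with $P\le H^{1/2}$ give only finitely many projective points. Consequently all such tuples satisfy
\begin{equation}\label{eq:evertse}
Q\le C(K,r)\,P^3.
\end{equation}
Schmidt and Ward \cite{SW} and Gorodnik and Spatzier \cite{GS} used results of this type to prove multiple mixing, and we use \eqref{eq:evertse} in the same spirit. The product of kernels below is modeled on Riesz products.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $Z=dn^{1/(d-1)}$ and $L=2d^2+6dk+1$. Choose $n$ distinct vectors $z_v\in\Z^d\cap[-Z,Z]^d$, each with coordinate sum zero. Give $B_v$ the half-sides $r_{vj}=n^{-1-Lz_{vj}}$. We show that every $k$ voters agree wherever the centers $c_v$ are placed, and then we place them at random.

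Fix a nonnegative Schwartz function $f$ on $\R^d$ with integral $1$ and compactly supported Fourier transform. Rescale it so that $g(y)=|y|^2f(y)$ has integral less than $1/k$. Both $\hat f$ and $\hat g$ are supported in a cube $[-\rho,\rho]^d$. On the torus define
\[ \Phi_v(x)=\kappa_v\sum_{\lambda\in\Lambda_K}f\Big(\frac{x+\lambda-c_v}{r_v}\Big),\qquad
\Psi_v(x)=\kappa_v\sum_{\lambda\in\Lambda_K}g\Big(\frac{x+\lambda-c_v}{r_v}\Big), \]
where division is coordinatewise and $\kappa_v$ makes the mean of $\Phi_v$ equal to $1$. Then $\Psi_v$ has mean less than $1/k$, and $\Psi_v\ge\Phi_v$ outside $A_v$. By Poisson summation both are trigonometric polynomials, whose frequencies $\xi$ lie in the dual lattice and satisfy $|\xi_j|\le\rho/r_{vj}$.

Multiplication by the discriminant of $K$ maps the dual lattice into $\Lambda_K$. For large $n$, it thus turns each nonzero frequency of voter $v$ into an algebraic integer $\alpha$ with $|\sigma_j\alpha|\le n^{2+Lz_{vj}}$ for all $j$. The absolute norm of $\alpha$ is then at most $n^{2d}$. It is also at least $1$, which forces $|\sigma_j\alpha|\ge n^{Lz_{vj}-2d}$.

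Suppose that nonzero frequencies, one from each of at most $k$ distinct voters, have sum zero. Pass to a minimal vanishing subsum. It involves at least two voters $u$ and $v$, and $\sum_j\max(z_{uj},z_{vj})\ge1$. So $Q\ge n^{L-2d^2}=n^{6dk+1}$, while $P^3\le n^{6dk}$. For large $n$ this contradicts \eqref{eq:evertse}.

It follows that, for any set $T$ of $k$ voters, the mean of each product in
\[ \prod_{v\in T}\Phi_v-\sum_{v\in T}\Psi_v\prod_{u\in T\setminus\{v\}}\Phi_u \]
is the product of the means. The whole expression therefore has positive mean. It is at most zero at any platform outside some $A_v$ with $v\in T$. Hence $T$ is a bloc.

Now choose the centers independently and uniformly on the torus. Every half-side is at least $\delta=n^{-1-LZ}$. Take $O(\delta^{-d})$ test platforms such that every platform is within $\delta$ of one of them. If $t$ voters agree, then some test platform lies in the images of $t$ of the boxes doubled about their centers. A doubled box has volume $4^dn^{-d}$, so for large $n$ its image contains a given platform with probability at most $n^{-2}$. The probability that $a(S)\ge t$ is therefore $O(\delta^{-d}\,n^t\,n^{-2t})$. For $t=\lceil d(1+LZ)\rceil+1$ and large $n$, this is less than $1$. This proves the bound on $\Lambda_K$, and Lemma~\ref{lem:generic} gives the last assertion.
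\end{proof}

\subsection{A matching lower bound.}
The lattices $\Lambda_K$ are exceptions to Theorem~\ref{thm:collapse}, and on them the exponent in Theorem~\ref{thm:upper} is sharp.

\begin{theorem}\label{thm:lower}
Let $K$ be a totally real field of degree $d\ge3$, and let $m\ge2$. There is a constant $c=c(K,m)>0$ such that every $(2,m)$-agreeable society $S$ on $\Lambda_K$ has $a(S)\ge c\,|S|^{1/(d-1)}$.
\end{theorem}

In this subsection, constants and ``fixed fractions'' depend only on $K$ and $m$, and $a=a(S)$. Rescale so that $\Lambda=3\Lambda_K$. Fix an integer $R$ such that $Rs$ covers whenever the shape $s$ has volume at least $1/e$. A box with such a shape meets $\frac1R\Lambda$, so at most $R^da$ voters have one. We discard them.

Simplices now take the place of the intervals of Section~\ref{sec:two}. Let $\Pi$ be the hyperplane $\sum z_j=0$, with the maximum norm. For $y\in\R^d$ with $D(y)=-\sum y_j>0$, put
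\[ \Delta(y)=\{z\in\Pi: z_j\ge y_j\text{ for all }j\}. \]
By a \emph{simplex} we mean a set of this form. Its diameter is $D(y)$, and its projection to the $j$th axis, its \emph{$j$-shadow}, is $[y_j,y_j+D(y)]$. Let $y_v$ be the coordinatewise logarithm of the shape of $B_v$, and write $\Delta_v=\Delta(y_v)$ and $D_v=D(y_v)>1$. For a set $G$ of voters, put $\Delta(G)=\Delta(\log s(G))$. This is the smallest simplex containing every $\Delta_v$ with $v\in G$.

\begin{lemma}\label{lem:simplices}
\leavevmode
\begin{enumerate}
\item[(i)] If the simplices of some voters share a point, then a fixed fraction of these voters form a bloc.
\item[(ii)] If, for some $j$, the simplices $\Delta(G_i)$ of blocs $G_i$ have pairwise disjoint $j$-shadows, then $\bigcup G_i$ contains a bloc whose size is a fixed fraction of $\sum|G_i|$.
\item[(iii)] Let $p\in\Pi$ and $\rho>0$. Among finitely many simplices $\Delta(y)$ with $D(y)\ge\rho$ and $y_j\le p_j+4d\rho$ for all $j$, a fixed fraction share a point.
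\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z$ be the common point, and apply $\mathrm{diag}(e^{-z_1},\dots,e^{-z_d})$. The boxes now have sides at most $1$. The lattice has the same covolume as before and no nonzero vector of norm less than $3$. By averaging, some unit cube contains, modulo the lattice, the centers of a fixed fraction of the boxes. The corresponding translates lie in a cube of side $2$, which embeds in the torus. Now use Theorem~\ref{thm:karolyi}.

(ii) The blocs are disjoint because their shadows are. Order the shadows from right to left. If $D>1$ is the diameter of $\Delta(G_{i+1})$, then $s_j(G_i)>e^Ds_j(G_{i+1})$. This gives condition (a) of Lemma~\ref{lem:merge}. Since $s(G_{i+1})$ has volume $e^{-D}$, it also shows that the shape $\sigma$ in condition (b) has volume greater than $1$.

(iii) Let $x$ be the coordinatewise maximum of $p$ and $y$. Then $\|x-p\|\le4d\rho$ and $0\le\sum x_j\le4d^2\rho$. The segment from $y$ to $x$ meets $\Pi$ at a point $z\in\Delta(y)$, and $\|x-z\|\le\sum x_j$. Shrinking $\Delta(y)$ toward $z$, we find inside it a simplex of diameter $\rho$ that lies within $9d^2\rho$ of $p$. Each $\Delta(y)$ thus occupies a fixed fraction of the volume of one ball in $\Pi$, and the claim follows by averaging.
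\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We arrange the voters in nested chains, find a large bloc in each chain, and count the chains.

\emph{Chains.} We use the standard device of a randomly shifted dyadic grid. Let $\mu_v$ be the power of $2$ with $2D_v\le\mu_v<4D_v$. Choose $\theta$ uniformly in $\Pi$ modulo $(\max_v\mu_v)(\Pi\cap\Z^d)$. The hyperplanes $z_j\in\theta_j+\mu_v\Z$ cut $\Pi$ into open cells. Among these are the interiors of the simplices $\Delta(y)$ with $y\in\theta+\mu_v\Z^d$ and $D(y)=\mu_v$, and these $y$ form a uniformly random translate of $\mu_v(\Pi\cap\Z^d)$. Such a cell contains $\Delta_v$ when $y<y_v$ in every coordinate. This condition defines an open simplex-shaped region of diameter $\mu_v-D_v\ge\mu_v/2$, so with probability at least a positive constant it holds for some $y$.

We may therefore fix $\theta$ and keep a fixed fraction of the voters so that each $\Delta_v$ lies in a cell $T_v$, the interior of a simplex of diameter $\mu_v$. Because the grids refine one another, any two of these cells are nested or disjoint. Order the voters by inclusion of their cells, breaking ties by a fixed linear order. Let the \emph{level} of $v$ be the size of a longest chain with top $v$. Voters of the same level are incomparable, so their cells are disjoint.

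\emph{A bloc in each chain.} We claim that a chain of $t$ voters contains a bloc of size at least $c_1t/\log(2t)$. Take a point $p$ in its smallest cell. Every voter $v$ of the chain has $p\in T_v$, so $|y_{vi}-p_i|<4D_v$ for all $i$. Put $g_v=\max_i(y_{vi}-p_i)$. If $g_v\le0$ for at least half of the chain, then those simplices contain $p$, and Lemma~\ref{lem:simplices}(i) applies.

Otherwise there is a coordinate $j$ such that $g_v=y_{vj}-p_j>0$ for at least $t/(2d)$ voters. Give each of them the interval $J_v=[g_v,4dD_v]$. For any nonempty set $G$ of these voters, the $j$-shadow of $\Delta(G)$ is
\begin{equation}\label{eq:shadow}
\Big[\min_Gy_{vj},\ -\sum_{i\ne j}\min_Gy_{vi}\Big]\subseteq p_j+\Big[\min_Gg_v,\ 4d\max_GD_v\Big].
\end{equation}
Choose a median right endpoint of the $J_v$, make the intervals containing it into a group, and repeat separately with the intervals to its left and those to its right. Each side has at most half of the intervals, so there are at most $1+\log_2t$ rounds. Keep the round whose groups contain the most voters. These groups have pairwise disjoint unions.

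In a group with common point $r$, every voter has $g_v\le r$ and $D_v\ge r/(4d)$. By parts (iii) and (i) of Lemma~\ref{lem:simplices}, a fixed fraction of the group form a bloc. By \eqref{eq:shadow}, the blocs from different groups have disjoint $j$-shadows. Part (ii) merges them and proves the claim.

\emph{Counting.} Let $n_t$ be the number of voters of level $t$. For each such $v$, the claim gives a bloc $G_v$ of size at least $c_1t/\log(2t)$ with $\Delta(G_v)\subseteq T_v$. These $n_t$ simplices are pairwise disjoint. By Lemma~\ref{lem:simplices}(ii), there is an integer $b=O(a\log(2t)/t)$ such that, for each $j$, at most $b$ of their $j$-shadows are pairwise disjoint. By Gallai's theorem, a set $X_j$ of $b$ numbers meets all their $j$-shadows.

For each of these simplices $\Delta(y)$, let $\tau_j(y)$ be the least element of $X_j$ that is at least $y_j$. Then $y_j\le\tau_j(y)\le y_j+D(y)$. If $\tau(y)<\tau(\tilde y)$ in every coordinate, then $y\le\tau(y)<\tilde y$, so $\Delta(\tilde y)\subseteq\Delta(y)$, which is impossible. Identify $X_1\times\dots\times X_d$ in order with $\{1,\dots,b\}^d$. Each line in the direction $(1,\dots,1)$ then contains at most one value of $\tau$, so $\tau$ takes at most $db^{d-1}$ values.

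Among the simplices with a given value of $\tau$, let the smallest have diameter $\rho$, and take a point $p$ in it. All of them satisfy $y_j\le\tau_j\le p_j+\rho$. As they are disjoint, Lemma~\ref{lem:simplices}(iii) bounds their number by a constant. Hence $n_t=O(b^{d-1})$, and
\[ \sum_{t\ge1}n_t=O\Big(a^{d-1}\sum_{t\ge1}\Big(\frac{\log(2t)}{t}\Big)^{d-1}\Big)=O(a^{d-1}), \]
because $d\ge3$. Restoring the discarded voters gives $|S|=O(a^{d-1})$.
\end{proof}

A $(k,k)$-agreeable society of at least $m$ voters is $(k,m)$-agreeable, and a $(k,m)$-agreeable society is $(2,m)$-agreeable. Theorems~\ref{thm:two}, \ref{thm:upper}, and~\ref{thm:lower} therefore answer the question in the Introduction.

\begin{corollary}
Fix $d\ge2$ and $2\le k\le m$. The agreement proportions of $(k,m)$-agreeable societies on lattices in $\R^d$ have a positive lower bound if and only if $d=2$. If $K$ is totally real of degree $d\ge3$, then the least agreement number of a $(k,m)$-agreeable society of $n$ voters on $\Lambda_K$ is $\Theta(n^{1/(d-1)})$, with constants depending on $K$, $k$, and $m$.
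\end{corollary}

Two problems remain. The best agreement proportion that holds for $(2,2)$-agreeable societies on all lattices in $\R^2$ lies between $10^{-9}$ and $1/5$, and we do not know its value. Also, Theorem~\ref{thm:collapse} concerns only pairs, and the constant in Theorem~\ref{thm:lower} depends on the field, so our results leave the following open.

\begin{question}
Let $d\ge3$. Must the agreement number of a $(3,3)$-agreeable society on a lattice in $\R^d$ tend to infinity with the number of voters, uniformly in the lattice?
\end{question}

\end{document}
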